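# Coding Delay of Acyclic Networks of Noisy Links: A Dichotomy and a Hierarchy of Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least time in which any code can carry $k$ bits, with a fixed error probability, from a source to a sink over a fixed acyclic network. The links are independent discrete memoryless channels whose transition probabilities are all positive. This time equals $k/C$ plus an overhead, where $C$ is the min-cut capacity. We prove that the overhead is $O(\sqrt k)$ if and only if the minimum cut is unique as a set of links. Otherwise the overhead is at least of order $k^{\theta_j}$, where $\theta_j=2^j/(2^{j+1}-1)$ and the integer $j\ge1$ measures how often a path can cross a minimum cut. For every $j$, we give a network of binary symmetric channels on which this bound is attained within a logarithmic factor. Thus each of $2/3,\,4/7,\,8/15,\dots$ is the exact overhead exponent of some network. The lower bounds hold for arbitrary operations at the nodes.

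## I. Introduction

The min-cut capacity $C$ of a network determines the leading term $k/C$ of the time needed to deliver $k$ units of information. The remainder, called the *overhead*, describes the speed of convergence to the capacity.

For line networks of packet erasure links, the overhead is known to be sensitive to ties between the worst links. Pakzad *et al.* [1] obtained an overhead of $O(\sqrt{k\log k})$ for binary random linear codes over two identical links. Dikaliotis *et al.* [2] showed that the mean overhead is bounded when the worst link is unique and the field is large. Heidarzadeh and Banihashemi [3] dispensed with uniqueness. For binary codes over $L$ links and failure probability $\epsilon$, they proved an overhead of $O((k^2L\log(kL/\epsilon))^{1/3})$.

These works analyze particular codes, and they rely on a special feature of erasure links with free packet headers: a node can recode without decoding and lose almost nothing. Three questions remain. Does a tie between bottlenecks slow down *every* code? Is the exponent $2/3$ of [3] ever necessary? What is the role of the topology?

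We answer these questions for noisy links, with every transmitted symbol counted. For such links, coding link by link achieves the capacity [4], [5], and a single link has overhead $O(\sqrt k)$ [6]. Less is known about the overhead in the presence of relays. The second-order bounds of Fong and Tan [7] for the Gaussian degraded relay channel are of different orders. Work on information velocity [8], [9] concerns the leading term of the delay as the number of hops grows.

Our results are for a fixed acyclic network of discrete memoryless links with positive transition probabilities, and a fixed error probability $0<\epsilon<1$:

- The optimal overhead is $O(\sqrt k)$ if and only if all minimum cuts consist of the same links.
- Otherwise the network has a *depth* $j\geq1$, defined in Section II-C. The optimal overhead is then $\Omega(k^{\theta_j})$ and $O(k^{2/3}\log^{1/3}k)$, where
$$\theta_j=\frac{2^j}{2^{j+1}-1}.$$
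If no link belongs to every minimum cut, then $j=1$ and the exponent is exactly $2/3$.
- For every $j$, there is a network of depth $j$, built from identical binary symmetric channels, whose optimal overhead is $O(k^{\theta_j}\log^{1-\theta_j}k)$. Hence infinitely many exponents occur. The improvement over $2/3$ depends on links that carry nothing in any maximum flow.

The lower bound has two ingredients. First, what enters the region between two minimum cuts must be almost decodable after a short time. This is related to the common information of Gács and Körner [10]. Second, a channel that is used without feedback and wastes only $A$ nats cannot resolve an uncertainty of much more than $A^2$ nats, even approximately. A path may cross a cut several times, so that one link of the cut can react to the noise on another. The second statement must then be applied $j$ times, which produces $\theta_j$.

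## II. Network Model and Problem Setup

### A. Transmission and Noise Model

The network is a finite directed acyclic multigraph with a source and a sink. Each link $e$ is a discrete memoryless channel $W_e$ with finite alphabets and capacity $C_e>0$. It is used once per time slot, independently of the other links.

The source holds a uniform message $\mathsf M$ of $k$ bits. The input to a link in slot $t$ is an arbitrary function of what its tail has received up to slot $t$, and of $\mathsf M$ if the tail is the source. The lower bounds allow this function to use slot $t$ itself. The constructions use only earlier slots. Since we consider the average error probability, randomized codes can be made deterministic.

### B. Assumptions

All transition probabilities are at least some $\beta>0$. Binary symmetric channels qualify. So do packet links with Bernoulli losses on which every corruption has some positive probability, however small. Pure erasure channels do not.

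We merge input letters with identical rows of $W_e$. Memory and computation are unrestricted, and there is no communication outside the links.

### C. Problem Setup

A *cut* is a set $U$ of nodes containing the source but not the sink. Let $\partial U$ be the set of links leaving $U$, and let $C(U)$ be their total capacity. We assume that $C=\min_U C(U)>0$.

The *coding delay* $n^*(k,\epsilon)$ is the least number of slots in which some code has error probability at most $\epsilon$. The *overhead* is
$$\eta(k)=n^*(k,\epsilon)-k/C .$$

The minimum cut is *unique* if $\partial U$ is the same for all minimum cuts $U$. A triple $(U,U',a)$ is *admissible* if $U\subset U'$ are minimum cuts and $a\in\partial U\setminus\partial U'$. Its *depth* is the largest number of links of $\partial U$ on a directed path whose first link is $a$. The depth of the network is the least depth of an admissible triple.

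Admissible triples exist whenever the minimum cut is not unique. Indeed, by submodularity there are smallest and largest minimum cuts $U_{\min}$ and $U_{\max}$. A link in $\partial U_{\min}\cap\partial U_{\max}$ belongs to every minimum cut. Since capacities are positive, $\partial U_{\min}\subseteq\partial U_{\max}$ would imply uniqueness.

If no link belongs to every minimum cut, this intersection is empty. Taking $a$ to be the topologically last link of $\partial U_{\min}$ then shows that the depth is one.

### D. Notations

The network and $\epsilon$ are fixed, and $k\to\infty$. The notation $\Omega(\cdot)$ denotes a lower bound for all large $k$. The letter $K$ denotes a constant that may change between occurrences. We write $x^+$ and $x^-$ for positive and negative parts.

Section IV measures $k$ and the capacities in nats, which leaves $k/C$ unchanged. Elsewhere we use bits.

## III. Coding Link by Link

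By Feinstein's lemma and Hoeffding's inequality, $b$ uses of link $e$ carry at least
$$bC_e-K\Big(\sqrt{b\log(2/x)}+\log(2/x)\Big)\tag{1}$$
bits with maximal error probability at most $x$, for any $0<x<1$.

Split $n$ slots into blocks of lengths $b_1,\dots,b_w$, and use such a code on each link in each block. Bits decoded in one block may be routed onward in any later block. By the max-flow min-cut theorem, the number of deliverable bits is the minimum cut of the resulting time-expanded graph.

A finite cut of that graph is a chain $U_1\subseteq\dots\subseteq U_{w+1}$ of network cuts. Before the losses in (1) are subtracted, its value is
$$\sum_{l=1}^w b_lc_l,\tag{2}$$
where $c_l$ is the capacity of the links from $U_l$ to the complement of $U_{l+1}$. If the network has $m$ nodes, then $U_l=U_{l+1}$, and hence $c_l=C(U_l)$, for all but at most $m$ indices.

**Theorem 1.** *Every network in the model of Section II has $\eta(k)\le K k^{2/3}\log^{1/3}k$ for large $k$. If the minimum cut is unique, then $\eta(k)\le K\sqrt k$.*

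*Proof.* For the first claim, use blocks of equal length $B$, each with error probability $n^{-2}$. Then (2) is at least $nC-O(B)$, and the losses in (1) total $O(n\sqrt{(\log n)/B})$ for $B\ge\log n$. Take $B=\lceil n^{2/3}\log^{1/3}n\rceil$.

For the second claim, choose $\gamma>0$ so that every non-minimum cut has capacity at least $C+\gamma$. Put $\rho=\gamma/(m(C+\gamma))$, and let $n$ be even. In the first half, place block boundaries at
$$x_0=0,\qquad x_{l+1}=\min\{x_l+\lfloor\rho x_l\rfloor+1,\ n/2\}.$$
Use the mirror image in the second half. In any initial or final run of blocks of total length $x$, every block has length at most $\rho x+1$.

Given a chain, let $l_1$ and $l_2$ be the first and last indices at which $U_l$ is a minimum cut. Uniqueness gives $\partial U_{l_1}=\partial U_{l_2}$, so $c_l\ge C$ for $l_1\le l<l_2$. The remaining blocks form an initial and a final run. If no $U_l$ is minimum, regard all blocks as one initial run.

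In each run, $c_l\ge C+\gamma$ except at $m$ or fewer indices. A run of length $x$ therefore contributes at least
$$(C+\gamma)\big(x-m(\rho x+1)\big)=Cx-O(1).$$
Hence (2) is at least $nC-O(1)$.

For each $r$, only $O(1)$ blocks of the first half end in $(2^{-r-1}n,2^{-r}n]$. Give these blocks and their mirror images error probability $2^{-r}\epsilon/K$. For large $K$, the total error probability is at most $\epsilon$. The losses total
$$O\Big(\sum_{r\le\log n}\big(\sqrt{2^{-r}n(r+1)}+r+1\big)\Big)=O(\sqrt n).\qquad\square$$

## IV. Networks with Several Minimum Cuts

### A. The Cost of Resolving Uncertainty

In this subsection, $S$ is a finite random variable and $X_t=x_t(S)$ for $1\le t\le N$. Given $S$, the outputs $Y_t$ are independent with laws $W_t(\cdot|X_t)$. Let $Q=\prod_tQ_t$ be a distribution on output sequences. All entries of $W_t$ and $Q_t$ are at least $\beta$. The true distributions are denoted by $P$.

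Let $V=v(S)$. To each value $v$, attach a set $G_v$ of values of $S$ that contains $\{s:v(s)=v\}$. Suppose that every $s$ lies in at most $e^D$ of these sets. Define
$$F_v(y)=\frac{P(S\in G_v,\ Y=y)}{Q(y)},\qquad L_v(y)=\frac{P(y|v)}{Q(y)}.$$

**Lemma 1.** *There is a constant $K_\beta$, depending only on $\beta$, such that for all $A,J\ge1$ and real $z_0$,*
$$\Pr\{|\ln F_V(Y)-z_0|\le A,\ \ln L_V(Y)\ge J\}\le K_\beta\,\frac{A+\sqrt D}{\sqrt J}.$$

*Proof.* We construct nonnegative predictable weights, and then estimate in two ways the effect of resampling coordinates with these weights.

*The weights.* Let $p_t=P(Y_t=\cdot\,|V,Y^{t-1})$ and $h_t=p_t/Q_t-1$. The maximum norm $\|h_t\|$ is at most $1/\beta$. Put
$$\ell_t=\prod_{r\le t}(1+h_r(Y_r)),$$
so that $\ell_N=L_V(Y)$. Let $\tau$ be the first $t$ for which $\ell_t\ge e^J$ or $\sum_{r\le t}\|h_r\|^2\ge12J/\beta^2$. Set $\tau=N$ if there is no such $t$. For every outcome,
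$$\sum_{t\le\tau}\|h_t\|^2\le13J/\beta^2.\tag{3}$$
Define
$$w_t(y)=\mathbf 1\{t\le\tau\}\big(h_t(y)+\|h_t\|\big)\ge0,\qquad H=\sum_{t\le\tau}h_t(Y_t).$$
The function $w_t$ is determined by $(V,Y^{t-1})$. Since $H\ge\ln\ell_\tau$ and $\mathbb E[1/\ell_\tau]=1$, we have $\mathbb EH^-\le1$.

Next,
$$\sum_y\sqrt{p_t(y)Q_t(y)}=1-\tfrac12\sum_y\big(\sqrt{p_t(y)}-\sqrt{Q_t(y)}\big)^2\le1-\frac{\beta^2}{8}\|h_t\|^2 .$$
Thus $\ell_t^{-1/2}\exp(\frac{\beta^2}{8}\sum_{r\le t}\|h_r\|^2)$ is a supermartingale. If $\ell_N\ge e^J>\ell_\tau$, its value at $\tau$ is at least $e^J$. Therefore
$$\Pr\{\ell_N\ge e^J,\ H<J\}\le e^{-J}.\tag{4}$$

*The test function.* Put $F=e^{-z_0}F_V$ and
$$g(x)=\ln\frac{x+e^{-2A}}{x+e^{2A}}.$$
This function is increasing and concave, with values in $[-4A,0]$. The variable $\Gamma=F(Y)g'(F(Y))$ lies in $[0,1]$. When $|\ln F(Y)|\le A$, it is at least $\tanh(A/2)>1/3$.

Let $f=g\circ F$, and let $E_t$ average a function of $y$ over its $t$th coordinate with law $Q_t$. Consider
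$$T=\sum_t\mathbb E\big[w_t(Y_t)\,(f-E_tf)(Y)\big].$$

*Upper bound on $T$.* Let $\bar w_t=\sum_yW_t(y|X_t)w_t(y)$. Conditioning the $t$th term on $S$ and all outputs other than $Y_t$ gives
$$T=\mathbb E\Big[f(Y)\sum_t\Big(w_t(Y_t)-\bar w_t\frac{Q_t(Y_t)}{W_t(Y_t|X_t)}\Big)\Big].$$
The terms of the inner sum are martingale differences for the filtration generated by $(S,Y^t)$. They are bounded by $2\|h_t\|\mathbf 1\{t\le\tau\}/\beta$. By (3) and the Cauchy–Schwarz inequality,
$$T\le KA\sqrt J.\tag{5}$$

*Lower bound on $T$.* Given $(S,Y)$, draw $\tilde S$ from the posterior $P(\cdot|Y)$ restricted to $G_V$ and normalized. The product form of the channel gives
$$\frac{E_tF(Y)}{F(Y)}=\mathbb E\Big[\frac{Q_t(Y_t)}{W_t(Y_t|x_t(\tilde S))}\,\Big|\,S,Y\Big].$$
By concavity, $(f-E_tf)(Y)\ge\Gamma\,(1-E_tF(Y)/F(Y))$. Since the weights are nonnegative,
$$T\ge\mathbb E[\Gamma(H-R)],\tag{6}$$
where
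$$R=R(V,\tilde S,Y)=\sum_t\Big(\frac{w_t(Y_t)Q_t(Y_t)}{W_t(Y_t|x_t(\tilde S))}-\sum_yQ_t(y)w_t(y)\Big).$$

Fix $v$ and $s$, and let $Y$ have law $P(\cdot|s)$. Then $R(v,s,Y)$ is a sum of martingale differences with the same predictable bounds as above. Hoeffding's lemma and (3) bound its moment generating function at $\lambda>0$ by $e^{K\lambda^2J}$.

Moreover, since $G_v$ contains the event $V=v$,
$$\Pr\{V=v,\tilde S=s,Y=y\}=\frac{P(v,y)P(s,y)\mathbf 1\{s\in G_v\}}{P(S\in G_v,Y=y)}\le P(s,y)\mathbf 1\{s\in G_v\}.$$
Each $s$ belongs to at most $e^D$ sets, so $\mathbb Ee^{\lambda R}\le e^{D+K\lambda^2J}$. Jensen's inequality, with $\lambda=\sqrt{(D+1)/J}$, now gives
$$\mathbb ER^+\le\lambda^{-1}\ln(1+\mathbb Ee^{\lambda R})\le K\sqrt{(D+1)J}.\tag{7}$$

Let $\pi$ be the probability in the statement. By (4) and $\mathbb EH^-\le1$,
$$\mathbb E[\Gamma H]\ge\tfrac J3(\pi-e^{-J})-1.$$
Combining this with (5)–(7) proves the lemma. $\square$

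*Remark.* Take $V$ constant, $D=0$, binary symmetric channels and uniform $Q$. Summing Lemma 1 over unit windows gives $Q\{L\ge x\}\le K/(x\sqrt{\ln x})$ for $x\ge e$, which is the inequality in Talagrand's convolution conjecture [11]. Its Gaussian analogue was established by Eldan and Lee [12] and Lehec [13], and Chen [14] obtained the bound on the cube up to a power of $\ln\ln x$. We claim no priority for this special case. The idea of perturbing along a stopped predictable drift comes from [12]. What networks require is the version with overlapping sets $G_v$.

We next apply Lemma 1 to approximate decoding. Let $z(s)$ be a string of a fixed length over an alphabet of size $q$. Let $\mathcal B_\rho(s)$ consist of those $s'$ for which $z(s')$ and $z(s)$ differ in at most a fraction $\rho$ of the positions. Below, $P(\mathcal B_\rho(S))$ and $P(\mathcal B_\rho(S)|Y)$ denote the prior and posterior masses of this random set.

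**Lemma 2.** *For $0<\lambda,\delta<1$, there are $\kappa\in(0,1)$ and $K\ge1$, depending only on $\beta,q,\lambda,\delta$, with the following property. For every $A\ge1$, the inequalities*
$$\ln\frac{P(Y)}{Q(Y)}\le A,\qquad P(\mathcal B_\kappa(S)|Y)\ge e^{-A},\qquad P(\mathcal B_\lambda(S))\le e^{-KA^2}\tag{8}$$
*hold together with probability at most $\delta$.*

*Proof.* We use coordinate sampling, as in locality-sensitive hashing [15]. Put $m=\lfloor KA^2\rfloor$ and $\delta'=\delta/5$. Draw $m$ independent uniform positions, independently of $(S,Y)$, and let $v(s)$ list the letters of $z(s)$ in these positions. All distributions involving $V$ are conditional on the positions.

Let $G_v$ consist of those $s$ for which $v(s)$ differs from $v$ in at most $\sqrt\kappa\,m$ places. For $\kappa\le1/4$, we may take
$$D=m\big(h(\sqrt\kappa)+\sqrt\kappa\ln q\big),$$
where $h$ is the binary entropy function. Markov's inequality gives four bounds.

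1. $P(Y)/Q(Y)\ge\delta'$, except with probability $\delta'$.
2. $P(G_V|Y)\ge\frac12P(\mathcal B_\kappa(S)|Y)$, except with probability $2\sqrt\kappa$. Indeed, each member of $\mathcal B_\kappa(S)$ falls outside $G_V$ with probability at most $\sqrt\kappa$ over the positions.
3. $P(V|Y)\ge\delta'e^{-D}P(G_V|Y)$, except with probability $\delta'$. Indeed, the conditional mean of $P(G_V|Y)/P(V|Y)$ is at most $\sum_vP(G_v|Y)\le e^D$.
4. $P(V)\le(P(\mathcal B_\lambda(S))+e^{-\lambda m})/\delta'$, except with probability $\delta'$. Indeed, a value outside $\mathcal B_\lambda(S)$ matches all the samples with probability at most $e^{-\lambda m}$.

Put $A'=A+\ln(2/\delta')$. These bounds and (8) imply
$$|\ln F_V(Y)|\le A',\qquad \ln L_V(Y)\ge\lambda m-D-3A'.$$
Choose $\kappa$ small and then $K$ large. Uniformly in $A\ge1$, we then have $2\sqrt\kappa\le\delta'$, the last lower bound is at least $\lambda m/2\ge1$, and
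$$K_\beta\frac{A'+\sqrt D}{\sqrt{\lambda m/2}}\le\delta'.$$
Apply Lemma 1 for each choice of positions, with $z_0=0$ and $J=\lambda m/2$. The total probability is at most $5\delta'=\delta$. $\square$

### B. Decoding between Two Minimum Cuts

Fix an admissible triple $(U,U',a)$ and a code with $n$ slots and error probability at most $\epsilon$. Set
$$\Delta=\max\{nC-k,\sqrt n\}.$$

Let $\delta>0$ be a small constant. We say that a statement holds *typically* if the probability that decoding succeeds while the statement fails is at most a constant multiple of $\delta$. This multiple depends only on the network. The constants $K$ may also depend on $\delta$. We use only a bounded number of typical statements, so for small $\delta$ they hold together with positive probability.

Represent the noise on each link in each slot by an independent random map from inputs to outputs. Let $S$ consist of the message and all the noise on links with both ends in $U$. Call the other links *exposed*. Let $O^t$ list their outputs in the first $t$ slots, ordered by slot and then topologically.

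The input of an exposed link is determined by $S$ and the earlier outputs of exposed links that precede it on a directed path. If the link is not in $\partial U$, its tail lies outside $U$, and its input is determined by earlier entries of $O$ alone. Thus $P(O^t|S)$ is a product of factors $W_e(y|x)$.

Let $Q_e$ be the capacity-achieving output distribution of $W_e$. Replacing each factor of a link in $\partial U$ by $Q_e(y)$ gives a distribution $\mathbb Q(O^t)$ that does not involve $S$. Define
$$\iota(t)=\sum_{e\in\partial U}\sum_{r\le t}\ln\frac{W_e(Y_{e,r}|X_{e,r})}{Q_e(Y_{e,r})},\qquad \phi(t)=\ln\frac{P(O^t)}{\mathbb Q(O^t)} .$$

Define $S',O',\iota',\phi'$ in the same way from $U'$. Then $S$ is part of $S'$, and $O'$ is part of $O$. The sink's observations are part of $O'$. Put
$$\nu(t)=\ln\frac{P(O'^t|S')}{P(O'^t|S)}.$$
With $i(\cdot\,;\cdot)$ denoting information density,
$$\begin{aligned}
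i(S;O^t)&=\iota(t)-\phi(t),\\
i(S';O'^t)&=\iota'(t)-\phi'(t),\\
i(S;O'^t)&=\iota'(t)-\phi'(t)-\nu(t).
\end{aligned}\tag{9}$$

We use two standard facts.

**(F1)** If $\xi$ is the log-likelihood ratio of a true conditional law against any other conditional law, then $\mathbb Ee^{-\xi}\le1$. Hence $\mathbb E\xi^-\le1$, and typically $\xi\ge-K$. This applies to each increment of $\phi$, $\phi'$ and $\nu$.

**(F2)** Each summand of $\iota$ or $\iota'$ is bounded and has conditional mean at most $C_e$, by the optimality conditions for capacity [16, Theorem 4.5.1]. By Chebyshev's inequality for martingales, the sum over any fixed set of link–slot pairs typically exceeds the sum of their capacities by at most $K\sqrt n$.

The probability that decoding succeeds while $P(\mathsf M|O'^n)<\delta$ is at most $\delta$. Thus typically $i(\mathsf M;O'^n)\ge k-K$. Two applications of (F1) give, typically,
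$$i(S;O'^n)\ge k-K,\qquad i(S;O^n)\ge k-K.\tag{10}$$
From (9), (10), (F1) and (F2), typically
$$\phi(n)\le K\Delta,\qquad \iota(n)\ge k-K.\tag{11}$$
The same facts bound $i(S;O'^n)-i(S;O'^t)$ by $(n-t)C+K\sqrt n$. Hence, for each fixed $t$, typically
$$\max\{i(S;O^t),\,i(S';O'^t)\}\le tC+K\Delta,\qquad i(S;O'^t)\ge tC-K\Delta.\tag{12}$$

**Lemma 3.** *For each fixed $t\le n$, some function of $O^t$ typically agrees with the first $t$ inputs of $a$ in all but $K\Delta$ positions. The constant does not depend on $t$.*

*Proof.* Let $Z$ list the entries of $O^t$ that are not in $O'^t$. These include the outputs of $a$. Let $W^\circ(Z|S,O'^t)$ be the product of their channel factors, with inputs computed from $S$ and earlier entries of $O^t$. For each value of $(S,O'^t)$, this is a distribution of $Z$.

On the actual outcome, the remaining channel factors multiply to $P(O'^t|S')$. Therefore
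$$P(O^t|S)=W^\circ(Z|S,O'^t)\,P(O'^t|S').$$
The distribution $P^*=P(S,O'^t)W^\circ(Z|S,O'^t)$ consequently satisfies $P/P^*=e^{\nu(t)}$. Also,
$$\ln\frac{W^\circ(Z|S,O'^t)}{P(Z|O'^t)}=i(S;O^t)-i(S';O'^t).$$

Factor $P(Z|O'^t)$ by the chain rule into predictive distributions $p_c$, one for each entry $c$ of $Z$. Let $W_c$ be the channel row selected by the input at that entry, and put
$$\mathcal H=\sum_c\Big(1-\sum_y\sqrt{p_c(y)W_c(y)}\Big).$$
Successive conditioning and the inequality $xe^{1-x}\le1$ give
$$\mathbb E_{P^*}\Big[e^{\mathcal H}\sqrt{P(Z|O'^t)/W^\circ(Z|S,O'^t)}\Big]\le1.$$
Change the measure to $P$ and apply Markov's inequality. By (9) and (12), typically
$$\mathcal H\le K+\tfrac12i(S;O^t)+\tfrac12i(S';O'^t)-i(S;O'^t)\le K\Delta.$$

For each entry $c$ belonging to $a$, estimate the input by the letter whose row is nearest to $p_c$ in Hellinger distance. This estimate depends only on $O^t$. The rows are distinct, so by the triangle inequality each wrong estimate contributes at least a positive constant to $\mathcal H$. $\square$

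### C. The Lower Bound

**Theorem 2.** *Consider a network in the model of Section II whose minimum cut is not unique, and let $j$ be its depth. For every fixed $0<\epsilon<1$,*
$$\eta(k)=\Omega(k^{\theta_j}).$$

*Proof.* Choose an admissible triple of depth $j$, and keep the notation of Section IV-B.

*Radii and block length.* Put
$$\kappa_0=\min\Big\{\frac12,\ \frac{C_a}{4\ln(1/\beta)}\Big\}.$$
For $1\le i\le j$, let $\kappa_i$ be the radius supplied by Lemma 2 for $\lambda=\kappa_{i-1}$, with $q$ the input alphabet size of $a$.

Set $B=\lceil K_1\Delta\rceil$, where $K_1$ is a sufficiently large constant. If $B>n$, then $\Delta\ge n/K$, which suffices. Otherwise form $w=\lfloor n/B\rfloor$ consecutive blocks of length $B$. Select one uniformly, independently of everything else. Statements that are typical for each fixed block remain typical for the selected block.

*Levels.* The *level* of a link $e$ is the largest number of links of $\partial U$ on a path that starts with $a$ and ends with $e$. It is zero if there is no such path. Levels are at most $j$ and do not decrease along paths. All predecessors of a link of $\partial U$ with level $i\ge1$ have smaller levels. The only link of $\partial U$ with level one is $a$.

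For a given block, let $\mathcal G_i$ consist of all exposed outputs before the block, together with the outputs in the block of exposed links of level at most $i$. Thus $\mathcal G_j=O^t$, where $t$ is the last slot of the block. For $i\ge1$, let $Y^{(i)}$ be the outputs in the block of the level-$i$ links of $\partial U$.

The factorization of $P(O^t|S)$ has two consequences.

- Given $\mathcal G_{i-1}$, the vector $Y^{(i)}$ is the output of a product channel whose inputs are functions of $S$.
- Given $(\mathcal G_{i-1},Y^{(i)})$, the other exposed outputs of level $i$ are independent of $S$. They do not change its posterior.

Let $Q^{(i)}$ be the corresponding product of the distributions $Q_e$, and put
$$\phi^{(i)}=\ln\frac{P(Y^{(i)}|\mathcal G_{i-1})}{Q^{(i)}(Y^{(i)})}.$$
The increment of $\phi$ over the block is $\sum_{i=0}^j\phi^{(i)}$. Here $\phi^{(0)}$ is the conditional log-likelihood ratio, against $\mathbb Q$, of the level-zero outputs.

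*Waste in one block.* Fact (F1) applies to all these terms and to the increment after the last complete block. Their negative parts therefore typically sum to at most $Kw$. By (11), their positive parts typically sum to at most $K(\Delta+w)$.

We have $w\ge n/(2B)$ and $\Delta^2\ge n$. Markov's inequality for the selected block thus gives, typically,
$$\max_{1\le i\le j}\phi^{(i)}\le A,\qquad A=K\Delta^2/n.\tag{13}$$
We choose this constant large enough that $A\ge1+\ln(1/\delta)$.

*Removing the levels.* Given $\mathcal G_0$, let $z(s)$ be the input string that $S=s$ produces on $a$ in the block. Define the sets $\mathcal B_\rho$ using these strings.

Let $\mathcal E$ be the set of $s$ for which $z(s)$ differs from the estimate of Lemma 3 in at most $K\Delta$ positions of the block. This set is determined by $\mathcal G_j$, and typically $S\in\mathcal E$. Moreover,
$$\Pr\{S\in\mathcal E,\ P(\mathcal E|\mathcal G_j)<\delta\}\le\delta.$$
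For large $K_1$, the relation $S\in\mathcal E$ implies $\mathcal E\subseteq\mathcal B_{\kappa_j}(S)$. Hence typically
$$P(\mathcal B_{\kappa_j}(S)|\mathcal G_j)\ge e^{-A}.$$

Set $A_j=A$ and $A_{i-1}=KA_i^2$, with $K$ at least each of the constants supplied by Lemma 2. Apply that lemma conditionally on $\mathcal G_{i-1}$, successively for $i=j,j-1,\dots,1$. By (13), each application shows that, typically,
$$P(\mathcal B_{\kappa_{i-1}}(S)|\mathcal G_{i-1})\ge e^{-A_{i-1}}.$$
In particular,
$$P(\mathcal B_{\kappa_0}(S)|\mathcal G_0)\ge e^{-A_0},\qquad A_0\le KA^{2^j}.\tag{14}$$

*Conclusion.* Let $\iota_a$ be the contribution of $a$ to $\iota$ in the selected block. Apply (F2) to all the other summands of $\iota(n)$, and use (11). For large $K_1$, typically
$$\iota_a\ge BC_a-K\Delta\ge BC_a/2.$$
Changing one input changes a likelihood by a factor of at least $\beta$. Summing likelihoods over the set in (14) therefore gives
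$$e^{\phi^{(1)}}\ge e^{-A_0}\beta^{\kappa_0B}e^{\iota_a}\ge e^{-A_0+BC_a/4}.$$

Choose $\delta$ so small that the exceptional probabilities total less than $1-\epsilon$. Some outcome then satisfies all these inequalities, so $BC_a/4\le A+A_0$. It follows that
$$\Delta\le K(\Delta^2/n)^{2^j},$$
and hence $\Delta\ge n^{\theta_j}/K$.

Since the sink has finite alphabets, $n\to\infty$ with $k$. Since $\theta_j>1/2$, for large $k$ we have $\Delta=nC-k$. Thus $n>k/C$ and $n-k/C=\Omega(k^{\theta_j})$. $\square$

Theorems 1 and 2, together with Section II-C, give the dichotomy.

**Theorem 3.** *For a network in the model of Section II and any fixed $0<\epsilon<1$,*
$$\limsup_{k\to\infty}\frac{\eta(k)}{\sqrt k}<\infty$$
*if and only if the minimum cut is unique. If no link belongs to every minimum cut, then $\eta(k)=k^{2/3+o(1)}$.*

## V. Ladder Networks

### A. The Networks

Fix a binary symmetric channel with crossover probability in $(0,1/2)$ and capacity $C_0$. A *wide* connection is a bundle of copies of this channel with total capacity greater than $j+2$.

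The ladder $\mathcal N_j$ has a source, a sink, a relay $r$, and nodes $u_i,v_i$ for $1\le i\le j$. It has single links
$$a_i:u_i\to v_i\quad(1\le i\le j),\qquad b:r\to\text{sink}.$$
Wide connections run

- from the source to each $u_i$;
- from each $v_i$ to $r$;
- from $v_i$ to $u_{i+1}$, for $i<j$;
- from $v_i$ to the sink, for $i\ge2$.

The network is acyclic. A minimum cut contains no wide connection. Inspecting the remaining cuts shows that $C=jC_0$ and that there are exactly two minimum cuts,
$$U=\{\text{source},u_1,\dots,u_j\},\qquad U'=U\cup\{v_1,r\}.$$
Their links are $\{a_1,\dots,a_j\}$ and $\{b,a_2,\dots,a_j\}$. A path passes through $a_1,\dots,a_j$, so the depth is $j$.

### B. The Code

We overload $a_1$ slightly. Link $a_2$ supplies the missing information and is itself slightly overloaded, and so on. Only the last correction needs a safety margin. This adapts iterative list reduction for channels with feedback [17], with the next link taking the place of feedback.

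For a sequence of channel uses, call $\sum_t\log(2W(Y_t|X_t))$ its *density*. It depends only on the noise and has mean $C_0$ per use. If its value is $I$, an independent uniform codeword is at least as likely as the transmitted one with probability at most $2^{-I}$, by Markov's inequality.

We need a standard property of random tree codes.

**Lemma 4.** *Suppose that a link is used $n'\le2n$ times and that the sender learns bit $l$ before use $\lceil l/C_0\rceil$. For a suitable constant $K$, any $k'\le C_0n'-K\sqrt{n\log n}$ such bits can be decoded at the end with error probability $o(1)$.*

*Proof.* In use $t$, send an independent random binary function of the first $\min\{k',\lfloor C_0t\rfloor\}$ bits. By Hoeffding's inequality, with probability $1-o(1)$, the density of uses $\lceil l/C_0\rceil,\dots,n'$ is at least $k'-l+3\log n$ for every $l\le k'$.

There are $2^{k'-l}$ competitors that first differ at bit $l$. Each has independent uniform symbols in those uses, and the transmitted symbols before them. Maximum-likelihood decoding therefore fails with conditional probability at most $k'n^{-3}$. $\square$

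**Theorem 4.** *For every $j\ge1$ and fixed $0<\epsilon<1$, the overhead of $\mathcal N_j$ is $\Omega(k^{\theta_j})$ and $O(k^{\theta_j}\log^{1-\theta_j}k)$.*

*Proof.* The lower bound is Theorem 2. Theorem 1 gives the upper bound for $j=1$, so let $j\ge2$. For large $n$, put
$$B=\lceil n^{\theta_j}\log^{1-\theta_j}n\rceil,\qquad w=\lfloor n/B\rfloor,\qquad \Lambda=\lceil3\log n\rceil.$$
Let $\sigma_0=B$ and $\sigma_i=\lceil K_0\sqrt{\sigma_{i-1}\log n}\rceil$, where $K_0$ is a large constant. Then $\sigma_i=o(\sigma_{i-1})$ and $\log^2n=o(\sigma_j)$. Also,
$$w\sigma_j=O\Big(n\big((\log n)/B\big)^{1-2^{-j}}\Big)=O(B),\qquad \sqrt n\log n=o(B).\tag{15}$$

With block codes of length $O(\log n)$, each wide connection carries three bits per slot with delay $O(\log n)$ and total error probability $o(1)$. We analyze these connections as error-free, and add this probability at the end.

The message consists of $w$ *main strings*, each of $k_1=\lceil C_0B\rceil+2\sigma_1$ bits, and one *side string* for each $2\le i\le j$. Divide time into frames of $B$ slots. In frame $l$, the source sends main string $l$ to every $u_i$. It also sends side string $i$ to $u_i$ at one bit per slot. Each $v_i$ forwards all its received symbols on its outgoing connections.

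*Sending a main string.* Main string $l$, denoted by $m_1$, passes through $j$ stages. Stage $i$ uses $a_i$ in frame $l+2i$. It sends a string $m_i$ of $k_i$ bits with a fresh uniform random code of length $N_i$, where
$$N_1=B,\qquad N_i=\Big\lfloor\frac{k_i-2\sigma_i}{C_0}\Big\rfloor\quad(1<i<j),\qquad N_j=\Big\lceil\frac{k_j+2\sigma_j}{C_0}\Big\rceil.$$
For $i\ge2$, a header of $O(\log^2n)$ slots first announces $k_i$ by repetition coding. The headers have total error probability $o(1)$, and we likewise analyze them as error-free.

Let $I_i$ be the density of stage $i$. For $i<j$, node $u_{i+1}$ knows the codeword and its received version, so it can compute
$$k_{i+1}=k_i-\lfloor I_i\rfloor+\Lambda.\tag{16}$$
It takes $m_{i+1}$ to be the first $k_{i+1}$ bits of $m_i$. If (16) falls outside $[\sigma_i,3\sigma_i]$, it uses the nearest endpoint, and we count a failure.

We always have $N_i=O(\sigma_{i-1})$. For large $K_0$, Hoeffding's inequality gives
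$$|I_i-C_0N_i|\le\sigma_i/2$$
except with probability $n^{-3}$. When these inequalities hold, no such failure occurs, and $I_j\ge k_j+\Lambda$.

*Decoding a main string.* The relay decodes $m_j,m_{j-1},\dots,m_1$ by maximum likelihood. There are at most $2^{I_j-\Lambda}$ candidates for $m_j$. Given $m_{i+1}$, there are $2^{k_i-k_{i+1}}\le2^{I_i-\Lambda}$ candidates for $m_i$. The lengths depend only on the noise, so each step fails with probability at most $2^{-\Lambda}$. The sink decodes $m_j,\dots,m_2$ in the same way.

It remains to give the sink the last $k_1-k_2$ bits of each main string. The vectors of lengths are independent and identically distributed across main strings. Each length varies over a range $O(\sigma_1)$. Thus, with probability $1-o(1)$, all their partial sums are within
$$O(\sigma_1\sqrt{w\log n})=O(\sqrt n\log n)$$
of their means.

By (16), $\mathbb E(k_1-k_2)=C_0B-O(\log n)$. By (15), the first $l$ suffixes therefore have total length $C_0Bl+O(B)$, uniformly in $l$. The relay knows them by the end of frame $l+2j+1$.

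The relay concatenates the suffixes and pads the result to a fixed length $C_0n+O(B)$. After an initial wait of $O(B)$ slots, Lemma 4 applies on $b$. Transmission ends by slot $n+O(B)$. The sink can parse the result because it knows all the values $k_2$.

*Sending the side strings.* For $i\ge2$, use the remaining slots in the $w$ frames of stage $i$ for the code of Lemma 4. The sink knows their positions, and their noise is independent of those positions. The side bits reach $u_i$ early enough, since $C_0<1$.

With probability $1-o(1)$, there are at least $w(B-\mathbb EN_i)-O(B)$ such slots. We may therefore fix the length of side string $i$ to be
$$C_0w(B-\mathbb EN_i)-O(B).$$

*Counting the bits.* Each $N_i$ is determined before the noise of stage $i$, so $\mathbb EI_i=C_0\mathbb EN_i$. Replacing (16) by an endpoint changes expectations by $o(1)$. Summing the expectations of (16), and using the definition of $N_j$, gives
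$$C_0\sum_{i=1}^j\mathbb EN_i=k_1+O(\sigma_j).$$
Hence the total message length is
$$wk_1+\sum_{i=2}^jC_0w(B-\mathbb EN_i)-O(B)=jC_0wB-O(w\sigma_j+B)=nC-O(B).$$
The time is $n+O(B)$, and the error probability averaged over the codebooks is $o(1)$. Fixing suitable codebooks and choosing $n=k/C+O(B)$ completes the proof. $\square$

## VI. Discussion

### A. Comparison of the Bounds

Table I collects the results.

**Table I. Optimal overhead over acyclic networks with positive transition probabilities**

| Network | Lower bound | Upper bound |
|---|---|---|
| Unique minimum cut | — | $O(\sqrt k)$ |
| No link in every minimum cut | $\Omega(k^{2/3})$ | $O(k^{2/3}\log^{1/3}k)$ |
| Depth $j$ | $\Omega(k^{\theta_j})$ | $O(k^{2/3}\log^{1/3}k)$ |
| Ladder $\mathcal N_j$ | $\Omega(k^{\theta_j})$ | $O(k^{\theta_j}\log^{1-\theta_j}k)$ |

In [2], a unique worst link is a hypothesis of the analysis, and [3] removes it. For noisy links, Theorem 3 shows that its generalization to cuts is exactly the condition for a square-root overhead. A line with tied worst links is the simplest member of the second row, where the exponent appearing in [3] is necessary for all codes.

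The ladders show that general networks behave differently from lines. For $j\ge2$, delete the connection from $v_1$ to $u_2$ in $\mathcal N_j$. It crosses a minimum cut backward and carries nothing in any maximum flow. Its removal preserves the capacity and both minimum cuts. The depth, however, becomes one, and the exponent rises from $\theta_j$ to $2/3$. The minimum cuts and the channels on them therefore do not determine the speed of convergence. Backward links play a comparable role for the capacity under adversarial errors in the zig-zag networks of Kim *et al.* [18].

### B. Limitations

The bounds in Theorem 4 differ by a logarithmic factor. For an arbitrary network of depth $j\ge2$, we locate the exponent only between $\theta_j$ and $2/3$. The constants depend on the network, and no bound on coding complexity is claimed. Finally, Lemma 1 uses the positivity of the transition probabilities. Theorem 2 therefore makes no assertion about pure erasure links, with or without a charge for headers.
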